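# Random Hyperplane Hashes Match Interactive Protocols for Classification from Bounded Scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** A client holds a document, given as a unit vector $x$. A server holds a matrix $W$ with orthonormal columns and wants a label that is an arbitrary function of the scores $W^Tx$. We assume that the score vector has norm at most a constant $\rho<1$ and that the vocabulary is sufficiently large. We prove that if some interactive protocol finds the label with $k$ bits for every $W$, then a random hyperplane hash of $O(k)$ bits also suffices. The hash is sent once and is computed without knowledge of the task. The constant depends on $\rho$ and on the permitted loss in accuracy, but not on the concept or the number of scores. For binary concepts, both costs are determined up to constants by the amount of Gaussian noise that the concept tolerates on its scores. The results concern communication, and the classifier over the hash need not be efficient.

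## 1 Introduction

Software that classifies documents on behalf of many clients has to decide what the clients should transmit. Bandwidth is limited, and the categories of interest may change after the documents have been encoded. Rajaram and Scholz [19] proposed to transmit a random hyperplane hash [5]. They showed that $O(\gamma^{-2})$ bits preserve the label of a linear classifier with margin $\gamma$, and they argued that the representation is both compact and general.

Generality could have a price. Once the task is known, one might design a code for it, or let the server question the client over many rounds. The server knows which directions matter, while the hash treats all directions alike. We ask **how many bits can be saved** by giving up the fixed hash, when the concept may be any function of any number of linear scores.

We show that only a constant factor can be saved, provided that the scores have norm at most $\rho<1$, the protocol works for every choice of orthonormal directions, and the vocabulary is large. There are three contributions.

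1. The output distribution of any $k$-bit interactive protocol, averaged over rotations of its input, can be reproduced within total variation $\epsilon$ from $O_\rho((k+\ln(1/\epsilon))/\epsilon^2)$ hash bits (Theorem 2).
2. For every nonconstant binary concept, interactive communication and hash length are both $\Theta_\rho(1+s)$. Here $s$ is the least signal-to-noise ratio at which the label can be recovered from scores corrupted by Gaussian noise (Theorem 3).
3. The lower bound persists for sparse binary documents and a vocabulary of polynomial size, if $\rho\le 1/2$ and the protocol tolerates a small perturbation of the scores (Theorem 4).

Earlier interactive lower bounds in this setting concern particular concepts. One score gives the Gap-Hamming problem of Chakrabarti and Regev [4] and the correlation estimation problem of Hadar, Liu, Polyanskiy and Shayevitz [12]. The vector-in-subspace problem is a quadratic concept. It was studied by Raz [20] and by Klartag and Regev [17], and Wang [22] recently gave tight bounds. Hu et al. [13] study representations that serve a family of functions under a known input distribution. We are not aware of an earlier characterization of interactive communication for arbitrary functions of the scores.

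Our strategy is borrowed from lifting theorems, which express rectangles as nearly nonnegative combinations of simple tests [10, 11]. Lemma 3 plays the role of their density-restoring partitions and of the clean-up step in [8]. Lemma 5 is a Gaussian counterpart of the level inequalities for global functions [15]. Shifting a correlation by common randomness is taken from [12], and unbiased estimation of an approximating polynomial is standard in statistics [3]. Lemma 1 is in the spirit of the Gaussian approximations of quantizers in [16].

Sec. 2 defines the model and relates the hash to Gaussian noise. Sec. 3 proves the simulation for Gaussian inputs. Sec. 4 transfers it to documents and gives examples, and Sec. 5 concludes.

## 2 Random Hyperplane Hashing

We write $|\cdot|$ for the Euclidean norm of the entries of a vector, matrix or tensor, and $\|\cdot\|_q$ for the $L^q$ norm. The letters $N,N'$ denote fresh standard Gaussian vectors. Constants $C,c>0$ are absolute, $C_\rho$ depends only on $\rho$, and their values may change between occurrences. Distances between distributions are in total variation. All maps are measurable.

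**Definition 1 (Random hyperplane hash [5]).** Let $M$ be an $m\times K$ matrix of independent $\mathcal N(0,1)$ entries. The hash of a unit vector $x\in\mathbb R^m$ is $b=\mathrm{sign}(M^Tx)$.

**Definition 2 (Scores and concepts).** A *frame* is a matrix $W\in\mathbb R^{m\times d}$ with $W^TW=I$. The *scores* of $x$ are $z=W^Tx$. A *concept* is a function $F$ on a set $Z\subseteq\mathbb R^d$ of admissible scores. An *observation of $z$ at ratio $s$* is the vector $z+N/\sqrt s$.

**Definition 3 (Protocols and hash classifiers).** In a *$k$-bit protocol*, client and server share random coins and exchange at most $k$ bits, in any number of rounds. The coins and the transcript determine the output. A *hash classifier of length $K$* is a randomized function of $W^TMb$.

A hash classifier thus evaluates $d$ linear models on the hash bits and combines their values. These values can be made to look like noisy scores.

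**Lemma 1.** *There is a randomized map, depending only on $K$ and $d$, that turns $W^TMb$ into a vector within distance $C/\sqrt K$ of an observation of $z=W^Tx$ at ratio $K/(2\pi)$.*

*Proof.* The $i$th column of $M$, multiplied by $b_i$, equals $|g_i|x$ plus an independent standard Gaussian vector in $x^\perp$, where $g_i\sim\mathcal N(0,1)$. Given $\sigma=K^{-1/2}\sum_i|g_i|$, the vector $y=W^TMb/\sqrt K$ therefore has law $\mathcal N(\sigma z,I-zz^T)$.

Draw $\xi\sim\mathcal N(0,1)$ and put $\theta=\frac12(1+\xi/\sqrt K)$. Except with probability $4/K$ we have $\theta\in[\frac14,\frac34]$. In that case form $\theta y+\sqrt{1-\theta^2}N$, whose conditional law is $\mathcal N(\theta\sigma z,I-\theta^2zz^T)$.

The $L^1$ Berry–Esseen theorem [9] couples $\sigma$ with $\sigma^*\sim\mathcal N(\sqrt{2K/\pi},1-2/\pi)$, independently of $\xi$, so that $\mathbf E|\sigma-\sigma^*|\le C/\sqrt K$. Set $a=\sigma^*/2+\xi/\sqrt{2\pi}$. Then $a\sim\mathcal N(\sqrt{K/(2\pi)},\frac14)$, and

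$$\theta\sigma-a=\tfrac12(\sigma-\sigma^*)+\frac{\xi}{2\sqrt K}\Big(\sigma-\sqrt{2K/\pi}\Big).$$

Compare the conditional law above with $\mathcal N(az,I-zz^T/4)$. They differ only along $z$, where both variances are at least $7/16$. Their distance is at most $C(|\theta\sigma-a|+|\theta-\frac12|)$, which has mean at most $C/\sqrt K$. Averaging the second law over $a$ gives exactly $\mathcal N(\sqrt{K/(2\pi)}\,z,I)$. Rescaling finishes the proof. □

## 3 Protocols over Gaussian Inputs

We first replace the document and the frame by Gaussian objects.

**Definition 4 (Gaussian pair).** For $|z|\le1$, let $\mathbf P_z$ be the jointly Gaussian law of $X\in\mathbb R^n$ and $V\in\mathbb R^{n\times d}$, each standard Gaussian, with $\mathbf E[X_rV_{r'i}]=\delta_{rr'}z_i$. The client holds $X$ and the server holds $V$.

We recall some standard facts [14]. Means and norms of functions refer to the standard Gaussian measure. The Hermite tensors are $H_j(x)=\mathbf E(x+\mathrm iN)^{\otimes j}$, and we write $\hat f_j=\mathbf E[f(N)H_j(N)]$. With Sym denoting symmetrization,

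$$H_j(x+y)=\sum_r\binom jr\,\mathrm{Sym}\big(y^{\otimes r}\otimes H_{j-r}(x)\big).\tag{1}$$

Let $B,B'$ be jointly Gaussian, each standard, with $R=\mathbf E[B'B^T]$. Mehler's formula states that

$$\mathbf E[f(B)g(B')]=\sum_j\frac1{j!}\langle\hat g_j,R^{\otimes j}\hat f_j\rangle.\tag{2}$$

In particular $\sum_j|\hat f_j|^2/j!=\|f\|_2^2$, and the function $\mathbf E[f(B)\mid B']$ has tensors $R^{\otimes j}\hat f_j$. For $R=tI$, Nelson's hypercontractive inequality gives

$$\mathbf E[f(B)g(B')]\le\|f\|_{1+t^2}\|g\|_2.\tag{3}$$

For $G\in(\mathbb R^{n\times d})^{\otimes j}$ and $\tau\in(\mathbb R^n)^{\otimes j}$, let $G\cdot\tau\in(\mathbb R^d)^{\otimes j}$ be their contraction over the $\mathbb R^n$ indices. It satisfies $|G\cdot\tau|\le|G||\tau|$. By Eqn. 2,

$$\mathbf E_z[f(X)g(V)]=\sum_j\langle T_j(f,g),z^{\otimes j}\rangle,\qquad T_j(f,g)=\frac{\hat g_j\cdot\hat f_j}{j!},\qquad|T_j|\le\|f\|_2\|g\|_2.\tag{4}$$

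The next lemma lets us move any parameter to the origin.

**Lemma 2.** *Let $|z|<1$. There are a random vector $S$, affine substitutions $f\mapsto f^S$ and $g\mapsto g^S$, and a symmetric matrix $\Lambda$ with $\|\Lambda\|_{\rm op}\le1/(1-|z|)$, such that for all small $\delta$,*

$$\mathbf E_{z+\delta}[f(X)g(V)]=\mathbf E_S\,\mathbf E_{\Lambda\delta}[f^S(X)g^S(V)].$$

*Proof.* Write $z=re$ with $r=|z|$ and $|e|=1$, and let $D=(I-ree^T)^{1/2}$. Let $S\in\mathbb R^n$ be standard Gaussian and independent of $(X',V')\sim\mathbf P_y$. Computing covariances shows that

$$X=\sqrt r\,S+\sqrt{1-r}\,X',\qquad V=\sqrt r\,Se^T+V'D$$

has law $\mathbf P_{z+\sqrt{1-r}Dy}$. Put $f^S(X')=f(X)$, $g^S(V')=g(V)$ and $\Lambda=(\sqrt{1-r}D)^{-1}$. □

### 3.1 Decomposition into Spread Vectors

Conditioning on $L$ bits can move a Gaussian vector by about $\sqrt L$. We split the conditional law into pieces on which this movement, apart from a fixed shift, is small in every single direction. Throughout, $L\ge1$ is an integer.

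**Definition 5 (Spread vector).** A random vector is *$L$-spread* if it can be realized as $\mu+B+v$. Here $\mu$ is deterministic, $B$ is standard Gaussian, $v$ may depend on $B$, and

$$|\mu|^2\le4L,\qquad\mathbf Ee^{|v|^2/16}\le e^{2L},\qquad\|\langle v,y\rangle\|_q\le20\sqrt q\,|y|\quad\text{for all }y\text{ and }q\ge1.$$

Its *centered tensors* are $\tau_j=\mathbf EH_j(B+v)$.

**Lemma 3.** *Every $f:\mathbb R^n\to[0,1]$ is a finite sum $f_0+f_1+f_2+\cdots$ of nonnegative functions such that $\mathbf Ef_0\le e^{-L}$ and, for $i\ge1$, a vector with density $f_i/\mathbf Ef_i$ relative to the Gaussian measure is $L$-spread.*

*Proof.* Suppose that $\mathbf Ef>e^{-L}$. For nonzero $f'$ with $0\le f'\le f$, let $\mu(f')$ be the mean under the density $f'/\mathbf Ef'$, and define

$$\Psi(f')=\ln\mathbf Ef'+\tfrac14|\mu(f')|^2.$$

Jensen's inequality gives $e^{\langle y,\mu(f')\rangle}\le e^{|y|^2/2}/\mathbf Ef'$, so $|\mu(f')|^2\le2\ln(1/\mathbf Ef')$. Hence $\Psi(f')\le\frac12\ln\mathbf Ef'$, whereas $\Psi(f)>-L$. The functions $f'$ with $\mathbf Ef'\ge e^{-2L}$ form a weakly compact subset of $L^2$ on which $\Psi$ is weakly continuous. So $\Psi$ has a global maximizer $f_1$, with $\mathbf Ef_1\ge e^{-2L}$. Let $X$ have density $p=f_1/\mathbf Ef_1\le e^{2L}$. Its mean $\mu$ satisfies $|\mu|^2\le4L$.

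Take an event $\{X\in E\}$ of probability $\alpha\in(0,1)$, on which $X$ has conditional mean $\mu+\Delta$. Comparing $f_1$ with its restrictions to $E$ and to the complement gives

$$2\langle\mu,\Delta\rangle+|\Delta|^2\le4\ln\frac1\alpha,\qquad-\langle\mu,\Delta\rangle\le\frac{2(1-\alpha)}\alpha\ln\frac1{1-\alpha}\le2.$$

Thus $|\Delta|^2\le4\ln(e/\alpha)$. Applied to halfspaces, this shows that for unit vectors $y$ and $t>0$,

$$\Pr[\langle X-\mu,y\rangle\ge t]\le e^{1-t^2/4}.\tag{5}$$

Föllmer's construction [7, 18] provides a Brownian motion $\beta$ and an adapted drift $w$ such that

$$X=\beta_1+\int_0^1w_t\,dt,\qquad\ln p(X)=\int_0^1\langle w_t,d\beta_t\rangle+\frac{\mathcal E}2,\qquad\mathcal E=\int_0^1|w_t|^2dt.$$

The variable $\exp(-\frac12\int\langle w,d\beta\rangle-\mathcal E/8)$ has mean at most one. Since $\ln p\le2L$, it is at least $e^{\mathcal E/8-L}$. With $B=\beta_1$, we obtain $\mathbf Ee^{|X-B|^2/8}\le e^L$.

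Put $v=X-\mu-B$. Then $|v|^2\le2|X-B|^2+8L$, which gives the exponential moment in Def. 5. The directional moments follow from Eqn. 5 and the triangle inequality. So $X$ is $L$-spread. Subtract $f_1$ and repeat. Each step removes mass at least $e^{-2L}$, so the process stops. □

The displacements $v,v'$ of two independent copies have inner product of order $\sqrt L$. This remains true when the copies are slightly correlated.

**Lemma 4.** *Let $(B,v)$ be as in Def. 5, let $1\le j\le L$, and put $t=\frac1{64}\sqrt{j/L}$. Let $B,B'$ be jointly Gaussian with cross-covariance $tI+R_1$, where $R_1\succeq0$ and $\mathrm{tr}\,R_1\le\frac14$. Draw $v$ given $B$ and $v'$ given $B'$ independently, from the conditional law in Def. 5. Then $\|\langle v,v'\rangle\|_j\le C\sqrt{Lj}$.*

*Proof.* Let $\delta_i$ be the eigenvalues of $R_1$. Relative to the case $R_1=0$, the density of $(B,B')$ has second moment

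$$\prod_i\Big(1-\frac{\delta_i^2}{(1+t)^2}\Big)^{-1/2}\Big(1-\frac{\delta_i^2}{(1-t)^2}\Big)^{-1/2}\le2.$$

By Cauchy–Schwarz it suffices to bound the $L^q$ norm for $q=2j$ when $R_1=0$.

The event that $|v|^2$ or $|v'|^2$ exceeds $48L$ has probability at most $2e^{-L}$. It contributes at most

$$\big\||v|^2\big\|_{4j}\,(2e^{-L})^{1/(4j)}\le CLe^{-L/(4j)}\le C\sqrt{Lj}$$

to that norm. We may therefore replace each of $v,v'$ by zero when its squared norm exceeds $48L$. This preserves the directional moment bounds.

By Jensen's inequality, $\mathbf E|\langle v,v'\rangle|^q\le\mathbf E|\langle v+N,v'\rangle|^q$. For a vector $u$ define

$$\ell_u(B)=\mathbf E\big[e^{\langle u,v\rangle-|v|^2/2}\mid B\big],\qquad G_u(B')=\mathbf E\big[|\langle u,v'\rangle|^q\mid B'\big].$$

The first is the conditional density of $v+N$ at $u$, relative to the Gaussian measure. Let $u$ be standard Gaussian and $\alpha=2t^2/(1+t^2)$. Eqn. 3 and Hölder's inequality give

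$$\begin{aligned}\mathbf E|\langle v+N,v'\rangle|^q&=\mathbf E_u\mathbf E[\ell_u(B)G_u(B')]\le\mathbf E_u\big[\|\ell_u\|_1^{1-\alpha}\|\ell_u\|_2^\alpha\|G_u\|_2\big]\\&\le\big(\mathbf E_u\|\ell_u\|_1\|G_u\|_2^2\big)^{1/2}\big(\mathbf E_u\|\ell_u\|_1^{1-2\alpha}\|\ell_u\|_2^{2\alpha}\big)^{1/2}.\end{aligned}$$

The first expectation on the last line is at most the $2q$th moment of $\langle v+N,v'\rangle$ for *independent* $v,v'$. Conditioning on $v'$ bounds it by $(CLq)^q$.

For the second factor, note that $\mathbf E_u\|\ell_u\|_1=1$ and $\mathbf E_u\|\ell_u\|_2^2\le\mathbf Ee^{|v|^2}\le e^{48L}$. By Hölder's inequality the factor is at most $e^{24\alpha L}\le e^j$. Taking $q$th roots proves the lemma. □

**Lemma 5.** *Let $\tau_j$ be a centered tensor of an $L$-spread vector, with $1\le j\le L$. For every matrix $\nu$ with $|\nu|^2\le16L$ and every $0\le r\le j$,*

$$\big|\big((\nu^T)^{\otimes r}\otimes I^{\otimes(j-r)}\big)\tau_j\big|\le C^j(Lj)^{r/2+(j-r)/4}.$$

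*In particular, $|\tau_j|\le C^j(Lj)^{j/4}$.*

*Proof.* Let $\Gamma=\nu\nu^T+\sqrt{Lj}\,I$ and $|T|_\Gamma^2=\langle T,\Gamma^{\otimes j}T\rangle$. Since $(\nu\nu^T)^{\otimes r}\otimes(\sqrt{Lj}\,I)^{\otimes(j-r)}\preceq\Gamma^{\otimes j}$, it suffices to prove $|\tau_j|_\Gamma^2\le(CLj)^j$. By Eqn. 1, it suffices to prove the same bound for each tensor

$$Y=\mathbf E[v^{\otimes i}\otimes H_l(B)],\qquad i+l=j.$$

Take two copies as in Lemma 4, with cross-covariance $\Gamma/(64L)$. Apply Eqn. 2 to each coordinate of $\mathbf E[(\Gamma^{1/2}v)^{\otimes i}\mid B]$, paired with the same coordinate in the other copy, and sum over coordinates. All terms are nonnegative. Keeping only the term of order $l$ gives

$$\frac{|Y|_\Gamma^2}{l!\,(64L)^l}\le\mathbf E(v^T\Gamma v')^i.$$

Summing the directional moment bounds over the columns of $\nu$ gives $\big\||\nu^Tv|^2\big\|_j\le Cj|\nu|^2$. Together with Lemma 4,

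$$\|v^T\Gamma v'\|_j\le\big\||\nu^Tv|^2\big\|_j+\sqrt{Lj}\,\|\langle v,v'\rangle\|_j\le CLj.$$

As $l!\le j^l$, we conclude that $|Y|_\Gamma^2\le(CLj)^j$. □

### 3.2 Simulation from Noisy Scores

We will estimate the probability of each transcript from a noisy observation of $z$, and then sample a transcript using these estimates. This works if the estimates are nearly nonnegative. In the following lemma, $f$ and $g$ describe a transcript and $h$ tests its estimate for negativity.

**Lemma 6.** *Let $f,g,h$ be functions on $\mathbb R^n$, $\mathbb R^{n\times d}$ and $\mathbb R^d$ with values in $[0,1]$. If $0<\lambda\sqrt L\le c$, then*

$$\Phi(f):=\sum_{j\le L}(\lambda/2)^j\langle T_j(f,g),\hat h_j\rangle\ \ge\ -C\lambda\sqrt L\;\mathbf Ef\,\mathbf Eg-Ce^{-L/2}.$$

*Proof.* We begin with a norm estimate. Let $\tau_j$ be a centered tensor of an $L$-spread vector in $\mathbb R^n$, with $1\le j\le L$, and let $\Lambda$ be symmetric with $\|\Lambda\|_{\rm op}\le2$. We claim that every $g$ with values in $[0,1]$ satisfies

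$$|\hat g_j\cdot\Lambda^{\otimes j}\tau_j|\le(CLj)^{j/2}\big(\mathbf Eg+e^{-L/2}\big).\tag{6}$$

Decompose $g$ by Lemma 3. The remainder has a $j$th tensor of norm at most $\sqrt{j!}\,e^{-L/2}$, and $|\tau_j|\le(CL)^{j/2}$ by Lemma 5. This accounts for the second term.

Any other piece, divided by its mass, is the density of an $L$-spread matrix. Let $\nu$ be its shift and $\tau'_l$ its centered tensors, with $\tau'_0=1$. By Eqn. 1, its $j$th tensor is $\sum_r\binom jr\mathrm{Sym}(\nu^{\otimes r}\otimes\tau'_{j-r})$. Applying Lemma 5 to both $\tau$ and $\tau'$ bounds the contraction by

$$\sum_r\binom jr2^{j-r}\big|\big((\nu^T\Lambda)^{\otimes r}\otimes I^{\otimes(j-r)}\big)\tau_j\big|\,|\tau'_{j-r}|\le(CLj)^{j/2}.$$

The masses of the pieces sum to at most $\mathbf Eg$, which proves Eqn. 6.

Next we rewrite $\Phi$. The function $h_0(u)=\mathbf Eh(u/2+\sqrt3N/2)$ has values in $[0,1]$ and tensors $2^{-j}\hat h_j$. Let $P$ be its Hermite expansion truncated at degree $L$, so that $\|P-h_0\|_2\le2^{-L}$. Define a polynomial on $\mathbb R^n$ by

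$$Q(a)=\sum_{j\le L}\frac1{j!}\langle\hat g_j\cdot a^{\otimes j},\hat P_j\rangle.$$

By the definition of Hermite tensors,

$$\Phi(f)=\mathbf E\big[f(N)\,Q\big(\lambda(N+\mathrm iN')\big)\big].$$

For $|a|<1$, Eqn. 2 gives $Q(a)=\mathbf E[P(u)g(V)]$, where $(u,V^T)$ is a Gaussian pair with parameter $a$. This is Def. 4 with $n$ and $d$ exchanged, so Lemma 2 applies to $Q$.

Now decompose $f$ by Lemma 3. Eqn. 4 gives

$$|\Phi(f_0)|\le e^{-L/2}\sum_j(\lambda\sqrt L)^j\le2e^{-L/2}.$$

Consider another piece $f_i$, with shift $\mu$ and centered tensors $\tau_j$. As $|\lambda\mu|\le2\lambda\sqrt L\le\frac12$, Lemma 2 yields

$$Q(\lambda\mu+\delta)=\mathbf E_SQ^S(\Lambda\delta),\qquad\|\Lambda\|_{\rm op}\le2,$$

where $Q^S$ is formed from $g^S$ and $P^S$. The polynomial $P^S$ still has degree at most $L$. Both sides are therefore polynomials in $\delta$, and the identity extends to all complex $\delta$. Substituting $\delta=\lambda(B+v+\mathrm iN')$ and averaging, we get

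$$\frac{\Phi(f_i)}{\mathbf Ef_i}=\mathbf E_S\sum_{j\le L}\frac{\lambda^j}{j!}\big\langle\widehat{g^S}_j\cdot\Lambda^{\otimes j}\tau_j,\ \widehat{P^S}_j\big\rangle.$$

We have $0\le h_0^S\le1$ and $\mathbf E_S\|P^S-h_0^S\|_2\le2^{-L}$. Hence the term $j=0$, which equals $\mathbf E_S[\mathbf Eg^S\,\mathbf EP^S]$, is at least $-2^{-L}$. By Eqn. 6 and $j^j\le e^jj!$, the other terms have total absolute value at most

$$\sum_{j\ge1}(C\lambda\sqrt L)^j\;\mathbf E_S\big[\|P^S\|_2\,(\mathbf Eg^S+e^{-L/2})\big]\le C\lambda\sqrt L\,\big(\mathbf Eg+3e^{-L/2}\big),$$

provided that $c$ is small enough. Multiply by $\mathbf Ef_i$ and sum over the pieces. □

**Theorem 1.** *Let $\rho<1$, $0<\epsilon\le\frac12$, $k\ge1$ and $s\ge C_\rho(k+\ln(1/\epsilon))/\epsilon^2$. For all $n,d$ and every $k$-bit protocol on Gaussian pairs, there is one randomized map with the following property. For every $|z|\le\rho$, it turns an observation of $z$ at ratio $s$ into a sample within distance $\epsilon$ of the law of the coins and transcript under $\mathbf P_z$.*

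*Proof.* The map can draw the coins itself, so we may assume that the protocol is deterministic. Its transcripts $a$ partition the inputs into at most $2^k$ rectangles, with indicators $f_a(X)g_a(V)$. Put $\phi_a(z)=\mathbf E_z[f_ag_a]$.

Let $L$ be an integer, chosen below, and set

$$\lambda=\frac2{(1-\rho)\sqrt s},\qquad\vartheta=\sum_{l>L}\Big(\frac{1+\rho}2\Big)^l.$$

Our choices will ensure $\lambda\sqrt L\le c$, and hence $\sqrt{L/s}\le(1-\rho)/2$.

Let $\phi_a^L$ be the series in Eqn. 4 truncated at degree $L$, and define the real polynomial

$$\psi_a(u)=\mathbf E\,\phi_a^L(u+\mathrm iN'/\sqrt s).$$

Since $\sum_a\phi_a=1$, we have $\sum_a\psi_a=1$. On observing $u$, the map outputs $a$ with probability $\psi_a^+(u)/\sum_{a'}\psi_{a'}^+(u)$. This probability vector has $\ell_1$ distance at most $2\sum_a\psi_a^-(u)$ from $(\psi_a(u))_a$.

Fix $z$ with $|z|\le\rho$ and let $u=z+N/\sqrt s$. Expanding about $z$ gives

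$$\psi_a(u)=\sum_{j\le L}\frac{s^{-j/2}}{j!}\langle\nabla^j\phi_a^L(z),H_j(N)\rangle.$$

In particular $\mathbf E\psi_a(u)=\phi_a^L(z)$, which is within $\vartheta$ of $\phi_a(z)$. The error of the simulation is thus at most

$$\sum_a\mathbf E\psi_a^-(u)+2^k\vartheta.\tag{7}$$

Fix $a$, and let $h(N)$ be the indicator of $\psi_a(u)<0$. Then

$$-\mathbf E\psi_a^-(u)=\sum_{j\le L}\frac{s^{-j/2}}{j!}\langle\nabla^j\phi_a^L(z),\hat h_j\rangle.$$

Here $|\hat h_j|\le L^{j/2}$. By Eqn. 4, replacing $\phi_a^L$ by $\phi_a$ changes the sum by at most

$$\sum_{l>L}\sum_{j\le L}\binom lj\rho^{l-j}(L/s)^{j/2}\le\vartheta.$$

Lemma 2 gives $\nabla^j\phi_a(z)/j!=\Lambda^{\otimes j}\mathbf E_ST_j(f_a^S,g_a^S)$. The matrix $\Theta=(1-\rho)\Lambda$ is a contraction, so the tensors $\Theta^{\otimes j}\hat h_j$ belong to a conditional expectation $h^*$ of $h$. This function has values in $[0,1]$. After the replacement, the sum is therefore

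$$\mathbf E_S\sum_{j\le L}(\lambda/2)^j\langle T_j(f_a^S,g_a^S),\hat h^*_j\rangle.$$

Apply Lemma 6, and use $\mathbf E_S[\mathbf Ef_a^S\,\mathbf Eg_a^S]=\phi_a(z)$. We obtain

$$\mathbf E\psi_a^-(u)\le C\lambda\sqrt L\,\phi_a(z)+Ce^{-L/2}+\vartheta.$$

The probabilities $\phi_a(z)$ sum to one, so Eqn. 7 is at most $C\lambda\sqrt L+2^k(Ce^{-L/2}+2\vartheta)$. Taking $L=\lceil C_\rho(k+\ln(1/\epsilon))\rceil$ makes the second term at most $\epsilon/2$. The hypothesis on $s$, with a larger constant, makes the first term at most $\epsilon/2$ and ensures $\lambda\sqrt L\le c$. □

## 4 Classifiers over Random Hyperplane Hashes

We now return to unit vectors and frames. A protocol that serves every frame must work on $(Ux,UW)$ for a uniformly random orthogonal matrix $U$. The law of this rotated pair depends only on the scores.

**Theorem 2.** *Let $\rho<1$, $0<\epsilon\le\frac12$, $k\ge1$ and $K\ge C_\rho(k+\ln(1/\epsilon))/\epsilon^2$. Let $m$ be sufficiently large in terms of $d,k,\epsilon,\rho$. For every $k$-bit protocol there is a hash classifier of length $K$ such that, whenever $|W^Tx|\le\rho$, its output on $(x,W)$ is within distance $\epsilon$ of the output of the protocol on $(Ux,UW)$.*

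*Proof.* Let $\Pi_z$ be the output law of the protocol on a rotated pair with scores $z$. Given a Gaussian pair with $n=m$, the parties can run the protocol on $X/|X|$ and $V(V^TV)^{-1/2}$. This input has a rotation-invariant law, so the output has law $\mathbf E\,\Pi_\zeta$, where $\zeta$ denotes its random scores. As $m\to\infty$, we have $\zeta\to z$ in probability, uniformly over $|z|\le\rho$.

By Theorem 1 and Lemma 1, it remains to show that $\mathbf E\,\Pi_\zeta$ approaches $\Pi_z$, uniformly over $z$ and over $k$-bit protocols.

Fix the coins and a rectangle $\mathcal A\times\mathcal B$. Let $a_z(W)$ be the conditional probability of $x\in\mathcal A$, given the frame of a rotated pair with scores $z$. Let $\kappa(t)$ be the probability that both vectors of a uniformly random pair with inner product $t$ lie in $\mathcal A$. Drawing two documents for the same frame gives

$$\mathbf E[a_za_{z'}]=\mathbf E\,\kappa\Big(\langle z,z'\rangle+\omega\sqrt{(1-|z|^2)(1-|z'|^2)}\Big),$$

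where $\omega$ is a coordinate of a uniform unit vector in $\mathbb R^{m-d}$. The expansion in spherical harmonics and Laplace's integral for the Legendre polynomials [1] give

$$\kappa(t)=\sum_jc_j\,\mathbf E\big(t+\mathrm i\xi\sqrt{1-t^2}\big)^j,\qquad c_j\ge0,\quad\sum_jc_j\le1,$$

where $\xi$ is a coordinate of a uniform unit vector in $\mathbb R^{m-1}$.

Put $\rho_1=(1+\rho)/2$. For $|t|\le\rho_1$ and $|\xi|\le\frac12$, the base of the power has modulus bounded away from one. Its powers are then Lipschitz in $t$, uniformly in $j$. Since $\xi$ and $\omega$ tend to zero in probability,

$$\mathbf E(a_z-a_{z'})^2\le C_\rho|z-z'|+o(1)\qquad(|z|,|z'|\le\rho_1),$$

uniformly in $\mathcal A$. Summing over the rectangles bounds the distance between $\Pi_z$ and $\Pi_{z'}$ by $2^k(C_\rho|z-z'|+o(1))^{1/2}$. The required convergence follows. □

The guarantee holds for each score vector separately. It therefore also bounds the additional classification error by $\epsilon$ under any joint distribution of such scores and labels, including noisy and multi-class labels.

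**Definition 6 (Costs of a concept).** For $F:Z\to\{-1,+1\}$, call a procedure *correct* if it returns $F(z)$ with probability at least $2/3$ on every input with scores $z\in Z$.

- $\mathrm{CC}(F)$ is the least $k$ such that a correct $k$-bit protocol exists for every $m$.
- $\mathrm{HL}(F)$ is the least length of a hash classifier that is correct for every $m$.
- $\mathrm{SNR}(F)$ is the infimum of the ratios $s$ at which some rule is correct given an observation of $z$.

**Theorem 3.** *If $F$ is nonconstant and $|z|\le\rho<1$ for all $z\in Z$, then*

$$\mathrm{HL}(F)\le C\,(1+\mathrm{SNR}(F))\le C_\rho\,\mathrm{CC}(F),\qquad\mathrm{CC}(F)\le\mathrm{HL}(F)+1.$$

*Proof.* An observation at ratio $ls$ can be turned into $l$ independent observations at ratio $s$, since their mean is sufficient. By majority vote, a constant factor in the ratio raises the success probability from $0.6$ to $0.9$. Lemma 1 now gives the first inequality.

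For the second, note that $\mathrm{CC}(F)\ge1$. For large $m$, the proof of Theorem 2 turns a correct protocol into one on Gaussian pairs with success probability at least $0.65$. Theorem 1 with $\epsilon=0.05$ then gives a rule with success probability $0.6$ at ratio $C_\rho\mathrm{CC}(F)$, and we amplify.

For the last inequality, the client sends the hash and the server announces the label. □

### 4.1 Sparse Documents

The preceding theorems allow dense documents and a very large vocabulary. Neither is needed if the protocol tolerates a small perturbation of the scores. An *$n$-term document* is a vector with $n$ entries equal to $1/\sqrt n$ and all other entries zero.

**Theorem 4.** *Let $F:Z\to\{-1,+1\}$, with $|z|\le\frac12$ on $Z$. Let $k\ge1$, $0<\eta\le1$, $n\ge Cd/\eta^2$ and $m\ge2n$. Suppose that a $k$-bit protocol returns $F(z)$ with probability at least $2/3$ for every frame $W$, every $n$-term document $x$ and every $z\in Z$ with $|W^Tx-z|\le\eta$. Then $\mathrm{SNR}(F)\le Ck$ and $\mathrm{HL}(F)\le Ck$.*

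*Proof.* Let $(X,V)\sim\mathbf P_{\sqrt\pi z}$, and name $2n$ of the terms $(r,\pm)$ for $r\le n$. The client forms the document with terms $(r,\mathrm{sign}X_r)$. The server computes $\tilde V=V(V^TV)^{-1/2}$. It forms the frame whose row $(r,\pm)$ is $\pm\tilde V_r/\sqrt2$ and whose other rows vanish. Then

$$W^Tx=\frac1{\sqrt2}\Big(\frac{V^TV}n\Big)^{-1/2}\frac{V^T\mathrm{sign}(X)}n.$$

The last factor has mean $\sqrt2z$ and total variance at most $d/n$. Also $\|V^TV/n-I\|_{\rm op}\le C\sqrt{d/n}$ with probability at least $0.99$ [21]. Hence $|W^Tx-z|\le\eta$ with probability at least $0.98$, and the protocol succeeds with probability at least $0.65$.

Apply Theorem 1 with $\rho=\sqrt\pi/2$ and $\epsilon=0.05$. An observation of $\sqrt\pi z$ at ratio $s$ is a rescaled observation of $z$ at ratio $\pi s$. Amplification and Lemma 1 complete the proof. □

### 4.2 Examples

**Linear concepts.** Take $d=1$ and $F(z)=\mathrm{sign}(z)$ for $\gamma\le|z|\le\frac12$. Then $\mathrm{SNR}(F)=\Theta(\gamma^{-2})$. This recovers the hash length of [19] at constant error, together with the interactive lower bound known from [4].

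**Detecting a few topics among many.** The task is to distinguish $z=0$ from scores that have at most $t$ nonzero entries and satisfy $\gamma\le|z|\le\frac12$. In Gaussian noise, the detection threshold is $s\gamma^2=\Theta(t\ln(1+\sqrt d/t))$, and the lower bound already holds for signals of norm exactly $\gamma$ [2, 6]. Theorem 3 gives

$$\mathrm{CC}(F)=\Theta(\mathrm{HL}(F))=\Theta\big(\gamma^{-2}\,t\ln(1+\sqrt d/t)\big).$$

The case $t=d$ is a relative of the vector-in-subspace problem, with cost $\Theta(\sqrt d/\gamma^2)$.

**The bound on the scores is needed.** Take $d=1$ and $Z=\{1,\cos\alpha\}$, with different labels at the two points. The task is to test whether $x$ equals the single column of $W$, which a random fingerprint does with $O(1)$ bits. Two documents at angle $\alpha$ have identical hashes with probability at least $1-K\alpha/\pi$, so $\mathrm{HL}(F)=\Omega(1/\alpha)$. Theorem 3 therefore fails at $\rho=1$.

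## 5 Conclusion

We compared a fixed random hyperplane hash with interactive protocols that are designed for one concept and must serve every frame. When the scores have norm bounded away from one and the vocabulary is large, the hash is within a constant factor of the best such protocol. For binary concepts in this setting, the notion of robustness that determines the cost is tolerance to Gaussian noise on the scores. Statistical results for that noise model consequently give tight communication bounds.

The classifier produced by the proof may be expensive to evaluate, and we have not bounded the number of examples needed to train it. These questions, and the best dependence on $\rho$, remain open.
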